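\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\ha}{\hookrightarrow}
\newcommand{\nha}{\not\hookrightarrow}
\DeclareMathOperator{\NT}{\mathbf{not}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{exam}{Example}

\title{Acceptability in Collective Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how far Dung's theory of acceptability can be extended to attacks on sets of
arguments, assuming that the empty set is never attacked. We consider all monotone
operators that agree with Dung's on ordinary attacks and are preserved when arguments are
regrouped or opponents withdraw attacks. One explicit operator of this kind includes every
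other on the latter's admissible sets. It follows that all of them satisfy the Fundamental
Lemma and have a least complete extension. For finite disjunctive programs without
constraints, the greatest operator gives semantics that always exist and generalize the
well-founded, regular and perfect model semantics. For every such operator that also
satisfies reinstatement, credulous and skeptical preferred reasoning with these programs
are $\Sigma^p_3$-hard and $\Pi^p_4$-hard, respectively. For the greatest operator both
bounds are exact.
\end{abstract}

\section*{Introduction}

Dung's argumentation theory \cite{Dun95a} is built on a single operator, which assigns to a
set of arguments the arguments it defends. The properties of this operator guarantee that
complete, preferred and grounded extensions exist, and they explain the main semantics of
normal logic programs \cite{Dun95b,BDKT97}.

Bochman \cite{Boc02,Boc03} showed that disjunctive programs call for a wider framework,
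\emph{collective argumentation}, in which a set can be attacked although none of its
members is. He represented stable and partial stable semantics in it, but found that
Dung's admissibility loses nearly all its properties. His report ends with two tasks: to
reach weaker semantics of disjunctive programs, and to find the general principles of
collective argumentation. The same obstacle has since appeared in assumption-based
argumentation with preferences, ABA$^+$, where \v{C}yras and Toni \cite{CT16} recover the
usual properties by imposing a form of contraposition. Dimopoulos et al.\ \cite{DDK23}
found that the Fundamental Lemma fails for their semantics of set-to-set attacks, and
later designed relaxed complete and grounded semantics that always yield an extension
\cite{DDK24}.

These works examine particular definitions of defense. In this paper we examine all
definitions that retain three properties of Dung's operator. They should agree with it on
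ordinary attacks, they should be monotone, and they should survive \emph{abstraction},
that is, regrouping of arguments and withdrawal of attacks by the opponents. Our main
result (Theorem~\ref{main}) says that, as far as admissible sets are concerned, there is a
greatest such operator. The principles do not say that the parties may share arguments,
yet both kinds of sharing considered by Bochman appear in the solution. Nor do they
mention the Fundamental Lemma, which turns out to be their consequence. The theorem holds
for finite and infinite theories in which the empty set is not attacked. This covers
disjunctive programs without constraints and the attack relations of flat ABA$^+$.

Since the theorem bounds all operators at once, it also yields negative results. The chief
one (Theorem~\ref{hard}) is that any such operator which reinstates defended arguments
makes credulous reasoning with disjunctive programs hard for the third level of the
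polynomial hierarchy, one level above the stable semantics.

The paper is organized as follows. We recall collective argumentation, state the
principles and prove the main theorem. We then derive Dung's theory of extensions, and
obtain the same operator in a second way from partial stable sets. The last two parts deal
with disjunctive programs and with complexity.

\section{Collective Argumentation}

The notions in this section are taken from \cite{Boc02}. As usual, commas on either side
of an attack denote unions, and braces around single arguments are dropped.

\begin{defn}
An \emph{affirmative collective argumentation theory} is a pair
$\langle\C{A},\ha\rangle$, where $\ha$ is a relation on subsets of the set of arguments
$\C{A}$ such that
\begin{itemize}
\item if $\Gamma\ha\Delta$, then $\Gamma,\Gamma'\ha\Delta,\Delta'$;
\item if $\Gamma\ha\Delta$, then $\Gamma'\ha\Delta'$ for some finite
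$\Gamma'\subseteq\Gamma$ and $\Delta'\subseteq\Delta$ (compactness);
\item no set attacks $\emptyset$.
\end{itemize}
\end{defn}

From now on, a \emph{theory} will always mean a theory of this kind. A theory is
\emph{generated} by a set $R$ of pairs of finite sets if $\Gamma\ha\Delta$ holds exactly
when $N\subseteq\Gamma$ and $H\subseteq\Delta$ for some $(N,H)\in R$.

\begin{defn}
\begin{itemize}
\item $\Gamma$ is \emph{conflict-free} if $\Gamma\nha\Gamma$.
\item $\Gamma$ attacks $\Delta$ \emph{positively} if $\Gamma,\Delta\ha\Delta$, and
\emph{negatively} if $\Gamma\ha\Gamma,\Delta$.
\item $\Gamma$ is \emph{stable} if it is conflict-free and $\Gamma\ha\Gamma,\alpha$ for
every $\alpha\notin\Gamma$.
\item $(\Gamma,\Delta)$ is \emph{p-stable} if $\Gamma\subseteq\Delta$, $\Gamma$ is maximal
among the sets not attacked by $\Delta$, and $\Delta$ is maximal among the sets not
attacked by $\Gamma$.
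\end{itemize}
\end{defn}

Thus $\Gamma$ is stable iff $(\Gamma,\Gamma)$ is p-stable. A theory is \emph{normal} if
$\Gamma\ha\Delta$ always implies $\Gamma\ha\alpha$ for some $\alpha\in\Delta$. Normal
theories include Dung's frameworks and the frameworks with joint attacks of Nielsen and
Parsons \cite{NP06}. In a normal theory, $\alpha$ is \emph{acceptable} for $\Gamma$ if
$\Gamma\ha\Phi$ whenever $\Phi\ha\alpha$. The set of such arguments is denoted by
$[[\Gamma]]$.

\begin{exam}
Let a theory be generated by $\varphi\ha\varphi$ and $\varphi\ha\alpha,\beta$. Neither
$\alpha$ nor $\beta$ is attacked, so the above definition, read literally, makes both
acceptable for $\emptyset$. Taken together, however, they are exposed to an attack that
they cannot answer. In the theory generated by $\emptyset\ha\alpha,\beta$, the same
reading produces a set that is not even conflict-free.
\end{exam}

We will see that these two configurations are, in essence, the only new obstacles.

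\section{Principles of Acceptability}

\subsection{Abstraction}

The same dispute can be described at different levels. In particular, we may take
assumptions as arguments, or we may take sets of assumptions as arguments. This difference
of levels was one of the motivations of \cite{Boc02}. The following construction passes
from one level to another. Each new argument $b$ is \emph{committed} to a set $c(b)$ of
old arguments, and it \emph{uses} a part $u(b)$ of them in attacks.

\begin{defn}
Let $T=\langle\C{A},\ha\rangle$ be a theory, and let $u(b)\subseteq c(b)\subseteq\C{A}$
for each element $b$ of a set $\C{B}$. For $I\subseteq\C{B}$, put
$u(I)=\bigcup_{b\in I}u(b)$ and $c(I)=\bigcup_{b\in I}c(b)$. The corresponding
\emph{abstraction} of $T$ is $T'=\langle\C{B},\ha'\rangle$, where
\[I\ha' J\quad\text{iff}\quad u(I)\ha c(J).\]
\end{defn}

An abstraction is again a theory, and an abstraction of a normal theory is normal. We will
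specify a new argument by writing $b=(u(b),c(b))$. The construction covers renaming,
deleting, copying and merging of arguments. It also covers the case in which an argument
withdraws from attacking, namely $u(b)=\emptyset$.

An \emph{operator} $\F$ assigns a set of arguments $\F_T(\Gamma)$ to every theory $T$ and
every conflict-free set $\Gamma$ of $T$. We omit the subscript when the theory is clear.

\begin{defn}
An operator $\F$ will be called a \emph{Dung operator} if it satisfies the following
conditions for all conflict-free $\Gamma$ and $\Gamma'$.
\begin{flushleft}
(\textbf{Conservativity})\quad If $T$ is normal, then $\F_T(\Gamma)=[[\Gamma]]$.

\smallskip
(\textbf{Monotonicity})\quad If $\Gamma\subseteq\Gamma'$, then
$\F_T(\Gamma)\subseteq\F_T(\Gamma')$.

\smallskip
(\textbf{Abstraction})\quad If $T'$ is an abstraction of $T$, $u(I)=c(I)=\Gamma$ and
$c(b)\subseteq\F_T(\Gamma)$, then $b\in\F_{T'}(I)$.
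\end{flushleft}
A set $\Gamma$ is \emph{$\F$-admissible} if it is conflict-free and
$\Gamma\subseteq\F(\Gamma)$.
\end{defn}

The third principle says that an argument assembled from defended parts is itself
defended, provided the defenders keep their commitments and use all of them. The opponents
may regroup or hold back, but they acquire nothing new. The literal reading of Dung's
definition violates this principle in the above example, as we see by merging $\alpha$ and
$\beta$.

Abstraction implies that $\F$ respects symmetries. Indeed, if $\tau$ is an automorphism of
$T$, then the abstraction given by $u(b)=c(b)=\{\tau b\}$ is $T$ itself. So
$\tau b\in\F(\tau I)$ implies $b\in\F(I)$.

\subsection{Collective Acceptability}

\begin{defn}
An argument $\alpha$ will be called \emph{collectively acceptable} for $\Gamma$ if, for
all sets $\Phi$ and $\Delta$,
\begin{flushleft}
(\textbf{Defense})\quad If $\Gamma,\Phi\ha\Delta,\alpha$, then either
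$\Gamma,\Phi\ha\Delta$ or $\Gamma\ha\Gamma,\Phi,\Delta$.
\end{flushleft}
The set of such arguments will be denoted by $\D(\Gamma)$.
\end{defn}

Here the opponent borrows $\Gamma$, adds arguments $\Phi$, and attacks $\alpha$ in the
company of $\Delta$. The proponent has two replies. She can show that the attack succeeds
against $\Delta$ alone, so that $\alpha$ plays no part in it. Or she can negatively attack
everything the opponent has introduced. Note that $\D(\Gamma)$ is defined for all sets
$\Gamma$, conflict-free or not.

It is enough to check the generating attacks.

\begin{lem}\label{gen}
In a theory generated by $R$, $\alpha\in\D(\Gamma)$ iff, for each $(N,H)\in R$ with
$\alpha\in H$, either $\Gamma,N\ha H\setminus\{\alpha\}$ or
$\Gamma\ha\Gamma,N,H\setminus\{\alpha\}$.
\end{lem}

\begin{proof}
These conditions are instances of Defense. Conversely, suppose that $(N,H)$ witnesses
$\Gamma,\Phi\ha\Delta,\alpha$, and that $\Gamma,\Phi\nha\Delta$. Then $\alpha\in H$,
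$N\subseteq\Gamma\cup\Phi$ and $H\setminus\{\alpha\}\subseteq\Delta$. So the first
alternative is excluded, and the second gives $\Gamma\ha\Gamma,\Phi,\Delta$.
\end{proof}

Both replies have predecessors in logic programming. The first corresponds to the
elimination of non-minimal rules by Brass and Dix \cite{BD98}. The second is close to the
counterattack used by Wang and Zhou \cite{WZ05}, who define a well-founded semantics for
disjunctive programs as the least fixed point of a monotone defense operator. We are going
to show that no Dung operator can allow an admissible set any further reply.

First we extend Defense from single arguments to sets.

\begin{lem}\label{set}
If $\Sigma\subseteq\D(\Gamma)$ and $\Gamma,\Phi\ha\Delta,\Sigma$, then either
$\Gamma,\Phi\ha\Delta$ or $\Gamma\ha\Gamma,\Phi,\Delta$.
\end{lem}

\begin{proof}
For $\alpha\in\D(\Gamma)$, Defense applied to the sets $\emptyset$ and $\Gamma\cup\Psi$
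shows that
\[\text{if }\Gamma\ha\Gamma,\Psi,\alpha,\text{ then }\Gamma\ha\Gamma,\Psi.\tag{$*$}\]
By compactness we may assume that $\Sigma$ is finite, and use induction on its size. The
empty case is trivial. Let $\alpha\in\Sigma$ and $\Sigma'=\Sigma\setminus\{\alpha\}$. By
Defense, either $\Gamma,\Phi\ha\Delta,\Sigma'$ or $\Gamma\ha\Gamma,\Phi,\Delta,\Sigma'$.
In the first case the induction hypothesis applies. In the second we remove the members of
$\Sigma'$ one by one using $(*)$.
\end{proof}

\begin{thm}\label{isdung}
$\D$ is a Dung operator. Moreover, it is monotone on all sets of arguments.
\end{thm}

\begin{proof}
Let $\Gamma$ be conflict-free in a normal theory. If $\alpha\in\D(\Gamma)$ and
$\Phi\ha\alpha$, then Defense with $\Delta=\emptyset$ gives $\Gamma\ha\Gamma,\Phi$, and so
$\Gamma\ha\Phi$ by normality. Conversely, let $\alpha\in[[\Gamma]]$,
$\Gamma,\Phi\ha\Delta,\alpha$ and $\Gamma,\Phi\nha\Delta$. Then $\Gamma,\Phi\ha\alpha$,
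and hence $\Gamma\ha\Gamma,\Phi$. This proves Conservativity.

Let $\alpha\in\D(\Gamma)$, $\Gamma\subseteq\Gamma'$ and $\Gamma',\Phi\ha\Delta,\alpha$.
Defense applied to $\Gamma'\cup\Phi$ and $\Delta$ gives either $\Gamma',\Phi\ha\Delta$ or
$\Gamma\ha\Gamma',\Phi,\Delta$. Hence $\alpha\in\D(\Gamma')$.

Finally, let $u(I)=c(I)=\Gamma$, $c(b)\subseteq\D(\Gamma)$ and $I,K\ha'J,b$. This means
that $\Gamma,u(K)\ha c(J),c(b)$. By Lemma~\ref{set}, either $\Gamma,u(K)\ha c(J)$ or
$\Gamma\ha\Gamma,u(K),c(J)$. The former says that $I,K\ha'J$. Since
$u(K)\subseteq c(K)$, the latter implies $I\ha'I,K,J$. So $b\in\D_{T'}(I)$.
\end{proof}

In particular, all three principles are true of Dung's original operator on normal
theories.

\subsection{The Greatest Dung Operator}

The next lemma describes what a Dung operator inherits from normal theories.

\begin{lem}\label{chain}
Let $\F$ be a Dung operator, $\Gamma$ a conflict-free set, and
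$\Gamma\subseteq\Sigma\subseteq\F(\Gamma)$. Then
\begin{itemize}
\item[(a)] $\Gamma\nha\Sigma$;
\item[(b)] if $\Phi\ha\Sigma$, then $\Gamma\ha\Sigma,\Phi$.
\end{itemize}
\end{lem}

\begin{proof}
For any $\Phi$, consider the abstraction with the arguments $g=(\Gamma,\Gamma)$,
$e=(\emptyset,\Sigma)$ and $f=(\Phi,\Sigma\cup\Phi)$. Their commitments form a chain, so
every nonempty $J$ has a member $j$ with $c(J)=c(j)$. Therefore this abstraction is
normal. By Abstraction and Conservativity, $e\in[[\{g\}]]$. If $\Gamma\ha\Sigma$, then
$g\ha'e$, and hence $g\ha'g$, although $\Gamma$ is conflict-free. If $\Phi\ha\Sigma$, then
$f\ha'e$, and hence $g\ha'f$, which is (b).
\end{proof}

We can now prove the main result. The idea is to turn a violation of Defense into a small
abstraction in which a defended argument cannot be distinguished from its companion in the
attacked set. The operator must then defend both, and this contradicts Lemma~\ref{chain}.

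\begin{thm}\label{main}
If $\F$ is a Dung operator and $\Gamma$ is $\F$-admissible, then
$\F(\Gamma)\subseteq\D(\Gamma)$. In particular, $\Gamma$ is $\D$-admissible.
\end{thm}

\begin{proof}
Each of the three abstractions $T'$ below contains the argument $g=(\Gamma,\Gamma)$. Since
$\Gamma\subseteq\F(\Gamma)$, Abstraction gives $g\in\F_{T'}(\{g\})$ in each of them.

\smallskip
(1) \emph{If $\Gamma,\Phi\nha\Delta$ and $\Gamma\nha\Gamma,\Phi,\Delta$, then
$\Gamma,\Phi\nha\Gamma,\Delta$.}

Suppose that $\Gamma,\Phi\ha\Gamma,\Delta$. Lemma~\ref{chain}(b) with $\Sigma=\Gamma$
shows that $\Gamma,\Phi\nha\Gamma$. Let $T'$ have the arguments
\[g,\qquad d=(\emptyset,\Delta),\qquad f=(\Gamma\cup\Phi,\ \Gamma\cup\Phi\cup\Delta).\]
A set without $f$ attacks nothing in $T'$, because $\Gamma\nha\Gamma,\Phi,\Delta$. A set
with $f$ uses exactly $\Gamma\cup\Phi$. Consequently,
\[I\ha'J\quad\text{iff}\quad f\in I\text{ and }(f\in J\text{ or }\{g,d\}\subseteq J).\]
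Exchanging $g$ and $d$ is an automorphism, so $d\in\F_{T'}(\{d\})$. The set $\{g,d\}$ is
conflict-free, and Monotonicity gives $\{g,d\}\subseteq\F_{T'}(\{g,d\})$. As
$f\ha'g,d$, Lemma~\ref{chain}(b) in $T'$ yields $g,d\ha'g,d,f$, which is false.

\smallskip
Now fix $\alpha\in\F(\Gamma)$. The next two abstractions contain also the argument
$a=(\emptyset,\Gamma\cup\{\alpha\})$, for which Abstraction gives
$a\in\F_{T'}(\{g\})$.

\smallskip
(2) \emph{If $\Gamma\nha\Gamma,\Psi$, then $\Gamma\nha\Gamma,\Psi,\alpha$.}

Suppose that $\Gamma\ha\Gamma,\Psi,\alpha$. By Lemma~\ref{chain}(a),
$\Gamma\nha\Gamma,\alpha$. Let $T'$ have the arguments $g$, $a$ and
$d=(\emptyset,\Gamma\cup\Psi)$. A set can be attacked in $T'$ only if it contains both $a$
and $d$, and these two arguments use nothing. So exchanging them is an automorphism, and
hence $\{g,a,d\}\subseteq\F_{T'}(\{g\})$. But $g\ha'g,a,d$, contrary to
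Lemma~\ref{chain}(a) in $T'$.

\smallskip
(3) \emph{$\alpha\in\D(\Gamma)$.}

Suppose that $\Gamma,\Phi\ha\Delta,\alpha$, while $\Gamma,\Phi\nha\Delta$ and
$\Gamma\nha\Gamma,\Phi,\Delta$. Put $\Omega=\Gamma\cup\Phi\cup\Delta\cup\{\alpha\}$. Then
$\Gamma,\Phi\nha\Gamma,\Delta$ by (1), and $\Gamma\nha\Omega$ by (2). The latter implies
$\Gamma,\Phi\nha\Gamma,\alpha$ by Lemma~\ref{chain}(b). Let $T'$ have the arguments
\[g,\qquad a,\qquad d=(\emptyset,\Gamma\cup\Delta),\qquad f=(\Gamma\cup\Phi,\ \Omega).\]
The facts just listed show that
\[I\ha'J\quad\text{iff}\quad f\in I\text{ and }(f\in J\text{ or }\{a,d\}\subseteq J).\]
Again $a$ and $d$ can be exchanged, so $\{g,a,d\}\subseteq\F_{T'}(\{g\})$. As
$f\ha'g,a,d$, Lemma~\ref{chain}(b) yields $g\ha'g,a,d,f$, which is false.
\end{proof}

The proof uses only abstractions with at most four arguments. So the theorem holds also
for operators that are defined, and obey the principles, on finite theories only.

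\section{Extensions}

\begin{defn}
Given a Dung operator $\F$, a set $\Gamma$ will be called
\begin{itemize}
\item a \emph{complete extension} if it is conflict-free and $\Gamma=\F(\Gamma)$;
\item a \emph{preferred extension} if it is a maximal $\F$-admissible set;
\item the \emph{grounded extension} if it is the least complete extension.
\end{itemize}
\end{defn}

The structural results of \cite{Dun95a} now hold for all Dung operators. The first claim
below is the Fundamental Lemma. Once it is available, the claims about extensions follow
by Dung's arguments.

\begin{thm}\label{dung}
The following holds for every Dung operator $\F$ and every theory.
\begin{enumerate}
\item If $\Gamma$ is admissible and $\Sigma\subseteq\F(\Gamma)$, then $\Gamma\cup\Sigma$
is admissible.
\item A conflict-free union of admissible sets is admissible. If the union of two
admissible sets is not conflict-free, then each attacks the other positively or
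negatively.
\item Every admissible set is included in a preferred extension, and preferred extensions
are complete.
\item For every nonempty family of complete extensions there is a greatest complete
extension included in all of them.
\item The grounded extension exists, and it is included in the grounded extension for
$\D$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Put $\Psi=\Gamma\cup\Sigma$. By Theorem~\ref{main}, $\Psi\subseteq\D(\Gamma)$. Suppose
that $\Psi\ha\Psi$. Lemma~\ref{set} with $\Phi=\Psi$ and $\Delta=\emptyset$ gives
$\Gamma\ha\Psi$. The same lemma with $\Phi=\Delta=\emptyset$ then gives
$\Gamma\ha\Gamma$, a contradiction. So $\Psi$ is conflict-free, and
$\Psi\subseteq\F(\Gamma)\subseteq\F(\Psi)$.

(2) The first claim follows from Monotonicity. For the second, let $\Gamma$ be admissible
and $\Gamma,\Delta\ha\Gamma,\Delta$. Since $\Gamma\subseteq\D(\Gamma)$, Lemma~\ref{set}
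gives either $\Gamma,\Delta\ha\Delta$ or $\Gamma\ha\Gamma,\Delta$.

(3) The union of a chain of admissible sets is conflict-free by compactness, and hence
admissible. So Zorn's lemma applies. A maximal admissible set is complete by (1).

(4) Let $\Psi$ be the union of all admissible sets that are included in every member of
the family. It is admissible by (2). The set $\F(\Psi)$ is admissible by (1), and it is
included in every member of the family by Monotonicity. So $\F(\Psi)=\Psi$, and $\Psi$ is
the required extension.

(5) The empty set is admissible, so complete extensions exist by (3), and there is a least
one by (4). Let $G$ be the grounded extension for $\D$, and $\Psi$ the union of its
$\F$-admissible subsets. Then $\Psi$ and $\F(\Psi)$ are $\F$-admissible, and
$\F(\Psi)\subseteq\D(\Psi)\subseteq\D(G)=G$. Thus $\Psi$ is a complete extension for $\F$
included in $G$.
\end{proof}

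When no operator is mentioned, these notions will refer to $\D$. The least fixed point of
$\D$ on all sets is included in the grounded extension, so it is conflict-free, and
therefore the two coincide.

A common way of treating an attack on a set is to shift it into attacks on its members.
The following example shows that no translation into a normal theory on the same arguments
can reproduce our admissible sets.

\begin{exam}
In the theory generated by $\emptyset\ha\alpha,\beta,\gamma$, the admissible sets are all
the proper subsets of $\{\alpha,\beta,\gamma\}$. Suppose that a normal theory had the same
admissible sets. The whole set could not be conflict-free, so it would attack one of its
members, say $\alpha$. Being admissible, $\{\alpha\}$ would attack $\beta$ or $\gamma$.
Then one of the two-element sets would not be conflict-free.
\end{exam}

\subsection{Stable and Partial Stable Sets}

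Stable sets need not be admissible in the plain sense considered in \cite{Boc02}.
Collective acceptability removes this anomaly.

\begin{lem}\label{stable}
Every stable set is a preferred extension.
\end{lem}

\begin{proof}
Let $\Gamma$ be stable, $\alpha\in\Gamma$ and $\Gamma,\Phi\ha\Delta,\alpha$. As $\Gamma$
is conflict-free, $\Phi\cup\Delta$ has a member outside $\Gamma$, and so
$\Gamma\ha\Gamma,\Phi,\Delta$. Thus $\Gamma$ is admissible. None of its proper supersets
is conflict-free.
\end{proof}

There is a closer connection with p-stable pairs. Let us call an operator $\F$
\emph{p-sound} if $\F(\Gamma)\subseteq\Psi$ whenever $(\Psi,\Omega)$ is p-stable and
$\Gamma\subseteq\Psi$. This condition leads to $\D$ without any reference to Dung's
definition.

\begin{thm}\label{pstable}
$\D$ is p-sound. If $\F$ is any p-sound operator satisfying Abstraction, then
$\F(\Gamma)\subseteq\D(\Gamma)$ for every $\D$-admissible set $\Gamma$.
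\end{thm}

\begin{proof}
Let $(\Psi,\Omega)$ be p-stable and $\alpha\notin\Psi$. Then $\Omega\ha\Psi,\alpha$,
whereas $\Omega\nha\Psi$ and $\Psi\nha\Omega$. Since $\Psi\subseteq\Omega$, this shows
that $\alpha\notin\D(\Psi)$. The first claim now follows from monotonicity of $\D$.

For the second, suppose that $\alpha\in\F(\Gamma)$ and that Defense fails for $\Phi$ and
$\Delta$. By Lemma~\ref{set}, $\Gamma,\Phi\nha\Gamma,\Delta$. Take the abstraction $T'$
with the arguments
\[g=(\Gamma,\Gamma),\quad a=(\emptyset,\{\alpha\}),\quad d=(\emptyset,\Delta),\quad
f=(\Gamma\cup\Phi,\ \Gamma\cup\Phi\cup\Delta).\]
Then $a\in\F_{T'}(\{g\})$. Moreover, $g,d\nha'g,d,f$, $f\nha'g,d$ and $f\ha'd,a$, and
every set containing $f$ attacks the same sets as $f$. If $f\nha'f$, then $\{g,d,f\}$ is
stable. If $f\ha'f$, choose a maximal $J\supseteq\{g,d,f\}$ not attacked by $\{g,d\}$.
Then $(\{g,d\},J)$ is p-stable. In both cases we have a p-stable pair whose first
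component contains $g$ but not $a$, contrary to p-soundness.
\end{proof}

In particular, the grounded extension is included in the first component of every p-stable
pair.

\section{Disjunctive Programs}

A \emph{program} $P$ will be a finite set of propositional rules
$\bigvee H\gets B,\NT N$, where $H$, $B$ and $N$ are sets of atoms and $H\neq\emptyset$.
The arguments of its theory are the assumptions $\NT p$. To lighten the notation, we will
denote the argument $\NT p$ simply by $p$.

For a set $\Phi$ of arguments, let $P_\Phi$ consist of the rules $\bigvee H\gets B$ that
come from rules of $P$ with $N\subseteq\Phi$. The attack relation of \cite{Boc02} is then
\begin{center}
$\Phi\ha\Delta$\quad iff\quad every model of $P_\Phi$ contains an atom from $\Delta$.
\end{center}
Stable sets are exactly the complements of stable models. Since extensions depend only on
this relation, they are invariant under partial deduction, and by Theorem~\ref{dung}
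every program has grounded and preferred extensions. For normal programs, Conservativity
and the correspondence recalled in \cite{Boc02} show that the grounded, complete and
preferred extensions give the well-founded, partial stable and regular models.

A program is \emph{stratified} if its atoms can be assigned integer levels so that, in each
rule, the atoms of $H$ have the same level, those of $B$ have at most this level, and
those of $N$ have a lower level. The stable models of such a program are its perfect
models \cite{Prz91}.

\begin{thm}
The preferred extensions of a stratified program are exactly the complements of its
perfect models. If the program has no negation, its grounded extension consists of the
atoms that are false in all minimal models.
\end{thm}

\begin{proof}
Note first that if $\Phi\ha\Delta$ and all members of $\Delta$ have level at most $k$,
then $\Phi'\ha\Delta$, where $\Phi'$ consists of the members of $\Phi$ of level below $k$.
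Indeed, a model of $P_{\Phi'}$ disjoint from $\Delta$ would become a model of $P_\Phi$
disjoint from $\Delta$ after adding all atoms of level above $k$.

By Lemma~\ref{stable}, it suffices to extend an admissible set $\Gamma$ to a stable set.
Go through the arguments outside $\Gamma$ in order of nondecreasing level, and add each of
them if the result is conflict-free. Suppose that $\alpha$ is rejected when the current
set is $\Omega$, and put $\Psi=(\Omega\setminus\Gamma)\cup\{\alpha\}$. Then
$\Gamma,\Psi\ha\Gamma,\Psi$, so Lemma~\ref{set} gives either $\Gamma,\Psi\ha\Psi$ or
$\Gamma\ha\Gamma,\Psi$. In the first case $\alpha$ can be removed from the attacking set,
because it has the highest level in $\Psi$. In both cases $\Omega\ha\Omega,\alpha$. Hence
the final set is stable.

Without negation, the unattacked sets are the subsets of the complements of minimal
models, whatever the attacker. So an atom false in all minimal models can be added to any
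unattacked set, and thus belongs to $\D(\emptyset)$. Conversely, the grounded extension is
included in every stable set.
\end{proof}

The grounded extension thus generalizes both the well-founded semantics and Minker's
generalized closed world assumption \cite{Min82}. It also includes the semantics D-WFS of
Brass and Dix \cite{BD98}. The latter starts from the finite set $R$ of rules
$\bigvee H\gets\NT N$ obtained from $P$ by partial deduction; viewed as pairs $(N,H)$,
these rules generate the attack relation. Three reductions are then applied as long as
possible: delete $\NT p$ from a body if $p$ occurs in no head; delete $(N,H)$ if there is
a fact $(\emptyset,H')$ with $H'\subseteq N$; delete a rule subsumed by another. The
remaining facts are declared true, and atoms that occur in no head are declared false.

\begin{lem}
Let $G$ be the grounded extension of a program. Every atom false in D-WFS belongs to $G$,
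and $G\ha H$ for every fact $\bigvee H$ true in D-WFS.
\end{lem}

\begin{proof}
The set $R$ initially has two properties: (i) $G,N\ha H$ for all $(N,H)\in R$; (ii) if
$\Phi\ha\Delta$, then either $G\ha\Phi$, or $N\subseteq\Phi$ and $H\subseteq\Delta$ for
some $(N,H)\in R$. Suppose that they hold, that $p$ occurs in no head of $R$, and that
$G,\Phi\ha\Delta,p$. Then (ii) and (i) give either $G\ha G,\Phi$ or $G,\Phi\ha\Delta$. So
$p\in\D(G)=G$. It follows that the first reduction preserves both properties. The second
does so because $G\ha H'$ by (i), and for the third this is immediate. Applied to the
final set $R$, these observations prove the lemma.
\end{proof}

The inclusion can be strict. For the rules $p\lor q$ and $q\lor r\gets\NT p$,
Lemma~\ref{gen} gives $r\in\D(\emptyset)$, while no reduction applies. Wang and Zhou
\cite{WZ05} also strengthen D-WFS on examples of this kind.

Theorem~\ref{main} shows as well what has to be given up in return for Dung's principles.

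\begin{exam}
Consider the program
\[p\lor q\qquad\qquad r\gets p,\NT z\qquad\qquad z\gets\NT z.\]
A conflict-free set $\Gamma$ containing $q$ contains neither $p$ nor $z$. We have
$\Gamma,z\ha r,q$. The models $\{q,z\}$ and $\{p\}$ show, respectively, that
$\Gamma,z\nha r$ and $\Gamma\nha\Gamma,z,r$. Hence no Dung operator has an admissible set
containing the assumption $\NT q$. Yet this assumption forms a stable set of the first
rule taken alone, and $(\{q\},\{q,r,z\})$ is p-stable. So no Dung operator has the
p-stable semantics as its complete semantics, and none allows us always to evaluate the
lower part of a program independently of the rules above it.
\end{exam}

\section{The Complexity of Acceptability}

If a finite theory is given by a list of generating attacks, then $\D$ and the grounded
extension are computable in polynomial time by Lemma~\ref{gen}. Membership in some
preferred extension is therefore in NP, and membership in all of them is in $\Pi^p_2$.
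These problems are hard for these classes already in Dung's frameworks \cite{DT96,DB02}.
So explicit attacks on sets add nothing to the complexity.

The situation is different for programs. To obtain lower bounds for all operators, we must
exclude those that simply refuse to accept arguments in theories that are not normal. An
attack $N\ha H$ is \emph{minimal} if no argument can be deleted from either side.

\begin{defn}
An operator $\F$ will be called \emph{reinstating} if it satisfies the following condition
for conflict-free sets $\Gamma$ in finite theories.
\begin{flushleft}
(\textbf{Reinstatement})\quad If $\Gamma$ attacks some member of $N$ for every minimal
attack $N\ha H$ with $\alpha\in H$, then $\alpha\in\F(\Gamma)$.
\end{flushleft}
\end{defn}

In other words, an argument must be accepted when every minimal attack that involves it as
a target has been answered in the ordinary way. By Lemma~\ref{gen}, $\D$ is reinstating.

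\begin{thm}\label{hard}
Let $\F$ be a reinstating Dung operator. Given a program and an argument, it is
\begin{itemize}
\item $\Pi^p_2$-hard to decide whether the argument is in the grounded extension;
\item $\Sigma^p_3$-hard to decide whether it is in some preferred extension;
\item $\Pi^p_4$-hard to decide whether it is in all preferred extensions.
\end{itemize}
For $\F=\D$ these problems are complete for the respective classes.
\end{thm}

\begin{proof}
We begin with the upper bounds. The attack relation of a program is in coNP, so
`$\alpha\in\D(\Gamma)$' and admissibility are in $\Pi^p_2$. An argument $\alpha$ is in the
least fixed point of $\D$ iff, for every $\Gamma$, either $\alpha\in\Gamma$ or
$\beta\in\D(\Gamma)$ for some $\beta\notin\Gamma$. This is a $\Pi^p_2$ condition, since
$\beta$ ranges over polynomially many values. For the second problem we guess an
admissible set containing $\alpha$. For the complement of the third we guess an admissible
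set without $\alpha$ and verify, in $\Pi^p_3$, that no proper superset is admissible.

For the lower bounds, take a formula $\forall U\exists V\forall X\exists Y\,C$ with $C$ in
conjunctive normal form. Deciding its truth is $\Pi^p_4$-complete; it is
$\Sigma^p_3$-complete if $U=\emptyset$, and $\Pi^p_2$-complete if $U=V=\emptyset$
\cite{Sto77}. Literals over $U\cup V$ will be called \emph{outer}, and the others
\emph{inner}. Our program has an atom for each literal and three more atoms $w,e,z$. Its
rules are
\begin{align*}
&z\gets\NT z\qquad e\gets\NT z\qquad e\gets\NT w\\
&\ell\gets\NT\bar\ell &&\text{for outer literals }\ell,\\
&\ell\gets\NT e &&\text{for literals $\ell$ over }V,\\
&v\lor\bar v\gets\NT z &&\text{for }v\in X\cup Y,\\
&\ell\gets w &&\text{for literals $\ell$ over }Y,
\end{align*}
together with the rule
\[w\gets\bar m_1,\dots,\bar m_k,\NT\ell_1,\dots,\NT\ell_j,\NT z\]
for each clause of $C$ with inner literals $m_1,\dots,m_k$ and outer literals
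$\ell_1,\dots,\ell_j$. The treatment of inner literals is the saturation technique of
Eiter and Gottlob \cite{EG95}.

For an assignment $\sigma$ to some of the variables, let $L_\sigma$ be the set of literals
it makes false. An assignment $\sigma$ to $U\cup V$ will be called \emph{good} if it makes
$\forall X\exists Y\,C$ true.

If $z,e\notin\Gamma$, then $P_\Gamma$ has a least model $M_\Gamma$. It consists of the
complements of the outer literals in $\Gamma$, together with $e$ if $w\in\Gamma$. So such
a set $\Gamma$ is conflict-free iff it contains no complementary outer literals.

\smallskip
(1) \emph{Let $\Gamma$ be $\F$-admissible. Then $z,e\notin\Gamma$. If $\Gamma$ contains a
literal over $V$, then $w\in\Gamma$. If $w\in\Gamma$, then every assignment $\sigma$ to
$U\cup V$ that falsifies the outer literals in $\Gamma$ is good.}

By Theorem~\ref{main}, $\Gamma\subseteq\D(\Gamma)$. Since $z\ha z$, we have
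$z\notin\Gamma$. Then $z$ does not occur in $P_\Gamma$, so $\Gamma\nha\Gamma,z$. Since
$z\ha e$, Defense shows that $e\notin\Gamma$. If $\Gamma$ contains a literal $\ell$ over
$V$, then $e\ha\ell$ forces $\Gamma\ha\Gamma,e$. Thus $e\in M_\Gamma$, and $w\in\Gamma$.

Suppose that $\sigma$ is not good, and let $\xi$ be an assignment to $X$ witnessing this.
Put $\Phi=L_\sigma\cup\{z\}$ and $\Delta=L_\xi$. A model of $P_{\Gamma\cup\Phi}$ disjoint
from $\Delta$ contains the literals true under $\xi$, and those true under some assignment
$\eta$ to $Y$. Some clause is false under $\sigma,\xi,\eta$, and its rule puts $w$ into
the model. Hence $\Gamma,\Phi\ha\Delta,w$. On the other hand, $\Gamma,\Phi\nha\Delta$,
because every rule has a head atom outside $\Delta$. Also
$\Gamma\nha\Gamma,\Phi,\Delta$, because $M_\Gamma$ is disjoint from these sets. So
$w\notin\D(\Gamma)$, and therefore $w\notin\Gamma$.

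\smallskip
(2) \emph{For every assignment $\pi$ to $U$, the set $L_\pi$ is $\F$-admissible. For every
good $\sigma$, the set $L_\sigma\cup\{w\}$ is $\F$-admissible.}

These sets are conflict-free, and we apply Reinstatement to each of their members. Let
$N\ha H$ be a minimal attack. If $H$ contains an outer literal $\ell$, then by minimality
$\ell$ occurs in $P_N$. So either $\bar\ell\in N$, or $\ell$ is over $V$ and $e\in N$.
Since $\ell\ha\bar\ell$ and $w\ha e$, this takes care of the literals in both sets.

Now let $\sigma$ be good and $w\in H$. We show that $N$ contains an outer literal true
under $\sigma$; such a literal is attacked by $L_\sigma$. Suppose that it does not. By
minimality, $P_N$ has a model $M$ with $M\cap H=\{w\}$. If $z\notin N$, then $w$ occurs in
no head of $P_N$, so $M\setminus\{w\}$ is a model, contrary to $N\ha H$. If $z\in N$, then
$M$ contains the literals true under some assignment $\xi$ to $X$, and it contains all
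literals over $Y$. Choose $\eta$ such that $\sigma,\xi,\eta$ satisfy $C$, and put
$M'=M\setminus(L_\xi\cup L_\eta\cup\{w\})$. Each rule for $w$ in $P_N$ comes from a clause
whose outer literals are false under $\sigma$. This clause has a true inner literal, so
the body of the rule is false in $M'$. The disjunctive rules hold in $M'$, the rules
$\ell\gets w$ have false bodies, and the remaining rules are unaffected. Thus $M'$ is a
model of $P_N$ disjoint from $H$, again a contradiction.

\smallskip
(3) \emph{The three reductions.}

Let $U=V=\emptyset$. If the formula is true, the last argument shows that no minimal
attack has $w$ in its target. Then $w\in\F(\emptyset)$, and $w$ is in the grounded
extension. If the formula is false, no $\F$-admissible set contains $w$, by (1).

Let $U=\emptyset$. By (1) and (2), some $\F$-admissible set contains $w$ iff there is a
good assignment, that is, iff the formula is true. By Theorem~\ref{dung}(3), the same
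holds for preferred extensions.

In the general case, suppose that the formula is false, and let $\pi$ be an assignment to
$U$ without a good extension. By (2), $L_\pi$ is included in a preferred extension, and by
(1) this extension does not contain $w$. Suppose instead that the formula is true, and
that a preferred extension $\Gamma$ does not contain $w$. By (1), $\Gamma$ has no literals
over $V$, so some good $\sigma$ falsifies all its outer literals. The set
$\Gamma\cup L_\sigma\cup\{w\}$ contains neither $z$ nor $e$, and no complementary outer
literals. So it is conflict-free, and hence admissible by (2) and Theorem~\ref{dung}(2).
This contradicts the maximality of $\Gamma$.
\end{proof}

Stable sets and p-stable pairs of a program can be verified in polynomial time with an NP
oracle, so credulous reasoning with them is in $\Sigma^p_2$. Unless the polynomial
hierarchy collapses, credulous reasoning under a reinstating Dung operator therefore cannot
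be reduced to them by any polynomial-time translation, even one with new atoms.

\section{Conclusions}

The Fundamental Lemma and the structure of complete and preferred extensions do not depend
on attacks being directed at single arguments. For affirmative theories they follow from
Conservativity, Monotonicity and Abstraction. Collective acceptability is the most liberal
way of meeting these principles: it has the most admissible sets and the largest grounded
extension. The same operator is singled out, on admissible sets, by Abstraction and
soundness for p-stable pairs.

For disjunctive programs, the principles rule out the p-stable semantics as a complete
semantics, as well as independent evaluation of lower parts of a program. Together with
Reinstatement, they also raise credulous reasoning to the third level of the polynomial
hierarchy. We have not treated attacks on the empty set, which correspond to constraints,
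nor frameworks in which assumptions can themselves be derived. It remains to be seen
whether the method extends to them.

\end{document}
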